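\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pav}{\mathsf{P}}
\newcommand{\Eav}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Avalanche Exponents $(8/5,7/4,5/4)$ in Wide Critical Networks with Tied Symmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic theory of avalanches in deep networks draws new weights at each layer and offers two classes, random walk and mean-field directed percolation. I prove that reusing one symmetric weight matrix produces a continuum of other classes. The setting is a noise-driven network with a $\tanh$-like activation, taken to infinite width and then to the critical point along any path on the stable side. Avalanches of the mean squared gain have exact power-law tails, obey the crackling relation, and collapse onto a universal shape. Wigner weights give $(\tau_s,\tau_d,\gamma)=(8/5,7/4,5/4)$, close to values reported in cortex. Delocalized weights with an even spectrum and edge exponent $1<\alpha<2$ give $(4/(4-\alpha),1+\alpha/2,2-\alpha/2)$. For linear networks with Gaussian weights, the new class also appears in the spike count of a subpopulation and tolerates a small asymmetry, while any fixed partial reciprocity restores the random walk class.
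\end{abstract}

\maketitle

Bursts of activity without a characteristic scale are among the best studied collective phenomena in neural systems~\cite{Beggs}. Crackling-noise theory~\cite{Sethna} sorts them into classes by i) a size exponent $\tau_s$, ii) a duration exponent $\tau_d$, iii) the growth $D^\gamma$ of mean size with duration, iv) the relation $\gamma=(\tau_d-1)/(\tau_s-1)$, and v) a limiting shape. Building on Ref.~\cite{diSanto}, Ghavasieh~\cite{G} reduced a random deep network to a Langevin equation and found two classes: mean-field directed percolation (DP), with $(\tau_s,\tau_d,\gamma)=(3/2,2,2)$, and random walk (RW) excursions, with $(4/3,3/2,3/2)$. The second describes both the signal strength in $\tanh$ networks~\cite{G2} and the distance between two inputs~\cite{Caesar}.

The comparison with brains that motivates this theory meets two obstacles. Several cortical experiments report neither class: exponents near $(1.6,1.7,1.3)$ in cultures~\cite{Friedman}, and $\gamma\approx1.28$ in vivo~\cite{Fontenele}. Proposed explanations of such data include subsampling of DP~\cite{Carvalho} and common input~\cite{Touboul}. Moreover, the Langevin reduction needs new weights at every step, whereas a brain reuses its synapses. Large recordings resemble noisy recurrent networks near instability~\cite{Dahmen,Morales}, and in particular linear dynamics under a critically normalized random \emph{symmetric} matrix~\cite{Pachitariu}. Such networks have been studied through autocorrelations and covariance spectra~\cite{SZ,Marti,Hu,Clark}. To my knowledge, their avalanche exponents have not been determined.

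Here I determine them. I keep the network of Ref.~\cite{G}, but use one symmetric matrix in all layers. At infinite width and near the critical point, the mean squared gain then fluctuates like a fractional Brownian motion (fBM) whose Hurst index $H$ is set by the edge of the weight spectrum. All five hallmarks follow, and Wigner weights give $H=1/4$. The theorem includes the regime where the saturation of the neurons supplies most of the damping.

I then turn to linear networks and show how reciprocity selects between this class and the RW class, and that the exponents are visible in spike counts.

Some ingredients are known. The burst exponents of fBM were predicted by scaling arguments~\cite{Ding,Carbone,Watkins}, and Molchan proved its persistence exponent~\cite{Molchan}. Lemma~\ref{l:exc} below adapts the link between persistence and the expected maximum used in Refs.~\cite{Molchan,AGP}. The contribution of this Letter is the derivation from the network dynamics.

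\medskip
Let $N$ neurons evolve by
\begin{equation}\label{e:net}
z_{t+1}=\sigma W\phi(z_t)+\sqrt h\,\xi_{t+1},\qquad q_t=|z_t|^2/N,
\end{equation}
where the biases $\xi_t$ are independent standard Gaussian vectors. The index $t$ is depth or time. In the notation of Ref.~\cite{G}, $\sigma=\sigma_w$ and $h=\sigma_b^2$. I take $0<\sigma<1$ and $h>0$, and measure the distance to the critical point by
\[
\delta=1-\sigma+h .
\]
The main theorem has two assumptions.

\textbf{(A)} The activation $\phi$ is odd and $C^2$, $\phi''$ is bounded, and for some $c,C>0$,
\[
|\phi'(x)|\le1-c\min(1,x^2),\qquad 1-\phi'(x)\le Cx^2 .
\]
Examples are $\tanh$, $\arctan$ and the error function scaled to unit slope.

\textbf{(W)} The matrices $W=W_N$ are symmetric with $\|W\|_{\rm op}\le1$. There is an even probability measure $\nu$ on $[-1,1]$ such that, for each $k$,
\[
\max_{i,j}\Big|(W^k)_{ij}-\mathbf 1_{i=j}\int\lambda^k\,d\nu\Big|\to0\qquad(N\to\infty).
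\]
Its moments satisfy $m_k:=\int\lambda^{2k}d\nu\sim c_\nu k^{-\alpha}$ with $c_\nu>0$ and $1<\alpha<2$.

Take a Wigner matrix whose entries on and above the diagonal are i.i.d., centered, nondegenerate and have all moments, and divide it by its norm. By the entrywise semicircle law~\cite{BK}, it satisfies (W) almost surely, with
\[
m_k=\frac{4^{-k}}{k+1}\binom{2k}{k},\qquad \alpha=\frac32,\qquad c_\nu=\pi^{-1/2},\qquad\sum_{k\ge0}m_k=2 .
\]
Every other $\alpha$ occurs too. Choose eigenvalues distributed as $\nu\propto(1-\lambda^2)^{\alpha-1}d\lambda$ and Haar eigenvectors; then (W) follows from concentration on the orthogonal group~\cite{AGZ}. The weights are frozen throughout, and probabilities refer to the noise.

Under (A) and (W), Eq.~\eqref{e:net} is a contraction. It has a unique stationary solution, which is a function of the past noise. Set
\[
X_t=\sqrt N\,(q_t-\E q_t)/h,
\]
interpolated linearly in $t$, and place the threshold at $u=\vartheta\sqrt{\Var X_0}$ for any fixed real $\vartheta$. An avalanche is a maximal run $X_1,\dots,X_D>u$. Its size is the area above threshold, $S=\sum_{t=1}^D(X_t-u)$, as in Refs.~\cite{Villegas,G2}. Its law is $\Pav=\mathbb P(\,\cdot\mid X_0\le u<X_1)$, with expectation $\Eav$. By the ergodic theorem, $\Pav$ gives the frequencies seen in one long run of one network.

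Limits are taken width first. Along a sequence of parameters with $\delta\to0$ and scales $n\to\infty$, I write $a\simeq a'$ if $\limsup_{N\to\infty}|a/a'-1|$ tends to zero. Convergence in law is meant in the same order. Lemma~\ref{l:exc} constructs a random excursion $\mathfrak e_H\in C[0,1]$ that depends only on $H$. Write $\mathcal A_H=\int_0^1\mathfrak e_H$, and let $\mathcal M_H$ be the expected maximum of standard fBM on $[0,1]$.

I say that avalanches are \emph{of class $H$} on a range of scales if there are amplitudes $K,\kappa>0$, independent of $n$, such that on this range
\begin{equation}\label{e:tails}
\Pav(D>n)\simeq Kn^{H-1},\qquad
\Pav(S>\kappa n^{1+H})\simeq K\,\E\big[\mathcal A_H^{(1-H)/(1+H)}\big]\,n^{H-1},
\end{equation}
and, conditionally on $n<D\le\beta n$ for any fixed $\beta>1$,
\begin{equation}\label{e:shape}
\Eav\Big[\frac{S}{\kappa D^{1+H}}\Big]\simeq\E\mathcal A_H,\qquad
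\Big(\frac{X_{sD}-u}{\kappa D^H}\Big)_{0\le s\le1}\Longrightarrow\mathfrak e_H .
\end{equation}
With exponents read from the cumulative tails, these are the five hallmarks, and
\[
\tau_s=\frac2{1+H},\qquad\tau_d=2-H,\qquad\gamma=1+H=\frac{\tau_d-1}{\tau_s-1}.
\]

\begin{theorem}\label{t:main}
Assume {\rm(A)} and {\rm(W)}, fix $0<\theta<1$, and let $\sigma\uparrow1$ and $h\downarrow0$ at arbitrary relative rates. On the scales $1\ll n\le\delta^{-\theta}$, avalanches are of class $H=1-\alpha/2$, with
\[
\kappa^2=\frac{4c_\nu}{(\alpha-1)(2-\alpha)},\qquad
K=H\mathcal M_H\,\kappa\,\Big(\frac{\pi}{2\sum_km_k}\Big)^{1/2}.
\]
In particular, Wigner weights give $(\tau_s,\tau_d,\gamma)=(8/5,7/4,5/4)$ and $\Pav(D>n)\simeq\frac12\pi^{1/4}\mathcal M_{1/4}\,n^{-3/4}$.
\end{theorem}

Even the amplitudes do not depend on the activation or the threshold. To vary reciprocity, let $G$ have independent $\mathcal N(0,1/N)$ entries and put
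\begin{equation}\label{e:ell}
W=\frac{J}{1+\eta},\qquad J=\frac{\sqrt{1+\eta}}2(G+G^{\top})+\frac{\sqrt{1-\eta}}2(G-G^{\top}).
\end{equation}
Here $\eta\in[0,1]$ is the correlation between $W_{ij}$ and $W_{ji}$. In the next two theorems $\phi(x)=x$. Then $h$ scales out, and $\delta$ means $1-\sigma$.

\begin{theorem}\label{t:rec}
For the linear network with weights \eqref{e:ell}, almost surely:

(a) If $\eta\in[0,1)$ is fixed, avalanches are of class $1/2$, the RW class, for $\delta^{-1/2}\ll n\ll\delta^{-1}$.

(b) If $1-\eta=O(\sqrt\delta)$, avalanches are of class $1/4$ for $1\ll n\ll\delta^{-1}$.
\end{theorem}

\begin{theorem}\label{t:spike}
Let the network be linear, and let $W$ be an orthogonally invariant random matrix satisfying {\rm(W)} almost surely, such as a normalized Gaussian orthogonal ensemble. Fix $0<\varrho\le1$ and $x_*\ne0$. Count spikes by $Q_t=\#\{i\le\varrho N: z_{t,i}>\sqrt h\,x_*\}$, and redefine $X_t=(Q_t-\E Q_t)/\sqrt N$. Almost surely, its avalanches are of class $1-\alpha/2$ for $1\ll n\ll\delta^{-1}$.
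\end{theorem}

\medskip
Firstly, I reduce avalanche statistics of a Gaussian sequence to its variogram $V(k)=\E(X_k-X_0)^2$.

\begin{lemma}\label{l:exc}
Fix $0<H<1$. Take a sequence of centered, stationary, ergodic Gaussian processes $X$ on $\mathbb Z$, with scales $n\to\infty$ and amplitudes $\kappa>0$ that may vary along the sequence. Suppose that for all $t,L>0$,
\begin{equation}\label{e:hyp}
V(\lfloor nt\rfloor)\sim\kappa^2(nt)^{2H},\qquad V(k)\le C_L\kappa^2k^{2H}\quad(1\le k\le Ln).
\end{equation}
Then \eqref{e:tails} and \eqref{e:shape} hold as ordinary limits, with $K=H\mathcal M_H\kappa\sqrt{2\pi/V(1)}$.
\end{lemma}

\begin{proof}
Put $a=\kappa n^H$ and $\Sigma^2=\Var X_0$, and let $p$ be the density of $X_0$. Since $4\Sigma^2\ge V(\lfloor nL\rfloor)$ for every $L$, we have $a/\Sigma\to0$. Hence $p(u+ay)/p(u)$ is uniformly bounded and tends to $1$ for each $y$. The increment $X_1-X_0$ is independent of $X_0+X_1$ and has variance $o(\Sigma^2)$. Avalanches therefore start at rate
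\[
\mathbb P(X_0\le u<X_1)\sim p(u)\,\E(X_1-X_0)_+=p(u)\sqrt{V(1)/2\pi}.
\]

Interpolate $V$ linearly and define $Y(t)=a^{-1}\big[X_{nt}-(1-V(nt)/2\Sigma^2)X_0\big]$. This process is independent of $X_0$. By \eqref{e:hyp} and Kolmogorov's criterion, it converges in law, locally uniformly, to a two-sided fBM $Z$. Also $O_L=1+\sup_{|t|\le L+1}|Y(t)|$ has bounded moments of every order. Given $X_0=u+ay$ with $y>0$,
\begin{equation}\label{e:reg}
(X_{nt}-u)/a=y+Y(t)+o(1)(1+y)
\end{equation}
uniformly on bounded intervals, with a deterministic $o(1)$.

Describe an avalanche by $T=D/n$ and by its profile $f$ from \eqref{e:shape}. An avalanche covers $D$ times, so stationarity gives, for $F\ge0$,
\begin{equation}\label{e:palm}
\frac{\Eav F(T,f)}{R}=(1+o(1))\int_0^\infty\frac{p(u+ay)}{p(u)}\,\E\Big[\frac{F(T,f)}{T}\,\Big|\,X_0=u+ay\Big]dy,
\qquad R=\frac an\sqrt{\frac{2\pi}{V(1)}} .
\end{equation}
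On the right, $(T,f)$ is the avalanche containing time $0$. If $T\le L$, the path returns to the threshold by time $(L+1)n$, and \eqref{e:reg} gives
\begin{equation}\label{e:dom}
y\le CO_L,\qquad T^H\sup|f|\le CO_L .
\end{equation}

Let $(T_y,f_y)$ be the length and normalized profile of the positive excursion of $y+Z$ around $0$. It is finite, because $Z$ is unbounded below in both directions. Its endpoints are monotone in $y$, so for all but countably many $y$ it depends continuously on the path. Let $F$ be continuous, supported on $1/L\le T\le L$, and of polynomial growth in $\sup|f|$. Equations \eqref{e:reg}--\eqref{e:dom} and dominated convergence yield
\begin{equation}\label{e:conv}
\Eav F/R\to\mathbf n(F):=\int_0^\infty\E\big[F(T_y,f_y)/T_y\big]\,dy<\infty .
\end{equation}
Self-similarity gives $\mathbf n(F(T/c,f))=c^{H-1}\mathbf n(F)$. Thus $\mathbf n$ is a positive multiple of $T^{H-2}dT$ times a probability law on profiles. This law defines $\mathfrak e_H$. Since $S/(an)=T^{1+H}\int f+O(T^H\sup|f|/n)$, Eq.~\eqref{e:shape} follows.

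The number of times in an avalanche from which it ends within $k$ steps is $\min(D,k)$. The same conditioning, applied to the event $X_0>u\ge\min_{1\le t\le Ln}X_t$, gives
\[
\int_0^L\frac{\Pav(T>t)}R\,dt\to\int_0^\infty\mathbb P\Big(y+\min_{[0,L]}Z\le0\Big)dy=\mathcal M_HL^H .
\]
The left side is concave in $L$, so its derivative converges: $\Pav(T>L)/R\to H\mathcal M_HL^{H-1}$. This proves the duration tail and identifies the multiple in $\mathbf n$.

For the event $S>an$, durations in $[1/L,L]$ are covered by \eqref{e:conv}, and those above $L$ contribute $O(L^{H-1})$. If $T<1/L$ and $S>an$, then \eqref{e:dom} forces $L<1/T\le CO_1$ and $y\le CO_1$. These avalanches contribute at most $C\E[O_1^2;\,CO_1>L]\le C/L$ to \eqref{e:palm}. Letting $L\to\infty$,
\[
\Pav(S>an)/R\to\mathbf n\big(T^{1+H}\textstyle\int f>1\big)=H\mathcal M_H\,\E\mathcal A_H^{(1-H)/(1+H)} .\qedhere
\]
\end{proof}

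\medskip
Secondly, I show that the wide network is Gaussian at the level of these fluctuations. Put $x=z/\sqrt h$, $A=\sigma W$ and $\psi(x)=\phi(\sqrt h\,x)/\sqrt h$, with $\psi(x)=x$ at $h=0$. Then
\[
x_{t+1}=A\psi(x_t)+\xi_{t+1},\qquad X_t=(|x_t|^2-\E|x_t|^2)/\sqrt N .
\]
Products of vectors are coordinatewise, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. I use two standard facts. A Poincar\'e inequality $\Var F\le\Lambda\,\E|\nabla F|^2$ implies
\begin{equation}\label{e:Lp}
\|F-\E F\|_p\le C_p\sqrt\Lambda\,\big\||\nabla F|\big\|_p\qquad(p=2,4,8,\dots),
\end{equation}
by induction, applying it to $|F-\E F|^{p/2}$. Independent standard Gaussians have $\Lambda=1$. For a $C^2$ function $F$ of such Gaussians, Chatterjee's inequality~\cite{Chatterjee} bounds the total variation distance to the normal law of equal mean and variance by
\begin{equation}\label{e:Ch}
2\sqrt5\,\big\||\nabla F|\big\|_4\,\big\|\|\nabla^2F\|_{\rm op}\big\|_4\big/\Var F .
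\end{equation}
It applies to the infinite past by starting the recursion at a remote time and passing to the limit.

\begin{lemma}\label{l:clt}
Assume {\rm(A)} and {\rm(W)}, and fix $\sigma<1$ and $h$. Every sequence of widths has a subsequence along which $X$ converges to a stationary ergodic Gaussian sequence. The variogram and the avalanche statistics in \eqref{e:tails} and \eqref{e:shape} converge with it.
\end{lemma}

\begin{proof}
Constants here may depend on $\sigma$ and $h$. The vector $x_t$ is odd in the noise, and $\|\partial x_t/\partial\xi_s\|_{\rm op}\le\sigma^{t-s}$. So its coordinates have bounded moments. Let $F=\frac12\sum_{t=0}^Ta_t|x_t|^2$, with $a_t=0$ for other $t$. The gradients $p_s=\nabla_{\xi_s}F$ obey
\[
p_s=a_sx_s+\psi'(x_s)v_s,\qquad v_s=Ap_{s+1},\qquad v_s=0\ \text{ for }s\ge T .
\]
Hence $|p_s|$ and $|v_s|$ have $L^4$ norm at most $C\sigma^{|s|}\sqrt N$. A variation $\dot\xi$ of the noise gives $\sum_t|\dot x_t|^2\le C\sum_t|\dot\xi_t|^2$ and
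\[
\dot p_s=\big(a_s+\psi''(x_s)v_s\big)\dot x_s+\psi'(x_s)A\dot p_{s+1}.
\]
Summing this recursion,
\[
\|\nabla^2F\|_{\rm op}\le C\big(1+\sup_s|v_s|_\infty\big),\qquad|\nabla v_{s,i}|\le C\big(1+\max_{t>s}|v_t|_\infty\big).
\]
Each $v_{s,i}$ is odd in the noise, hence centered. Use \eqref{e:Lp} and $\||v|_\infty\|_p\le N^{1/p}\max_i\|v_i\|_p$ in a backward induction. This gives $\||v_s|_\infty\|_p\le C_{s,p}N^{(T-s)/p}$, which is $o(\sqrt N)$ for large $p$. With the geometric bound above, $\sum_s\||v_s|_\infty\|_4=o(\sqrt N)$. By \eqref{e:Ch}, every limit of $(F-\E F)/\sqrt N$ is normal, possibly degenerate.

Fourth moments of $X_t$ are bounded by \eqref{e:Lp}. A diagonal subsequence along which all covariances converge therefore has a Gaussian limit with those covariances. Decomposing into martingale differences gives
\[
|\E X_0X_k|\le\sum_s\big\||\nabla_{\xi_s}X_0|\big\|_2\,\big\||\nabla_{\xi_s}X_k|\big\|_2\le C\sigma^k,
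\]
so the limit is ergodic. It is nonzero, because the variance of $X_1$ given the past is at least $2$. It thus has a spectral density and nondegenerate marginals, and its avalanches are finite. Their laws converge weakly. The means in \eqref{e:shape} converge by uniform integrability.
\end{proof}

It remains to check \eqref{e:hyp} for every such limit. I compare the network with a linear one. From here to the end of the proof of Theorem~\ref{t:main}, $\delta$ is small, and constants depend only on $\phi$, $\nu$ and their subscripts. Set
\[
b=(1-h)\sigma,\qquad B=bW,\qquad\chi(x)=\frac{\psi(x)}{1-h}-x,\qquad w_t=\chi(x_t),\qquad\tilde x_t=x_t+w_t .
\]
Then $1-\delta\le b\le e^{-\delta}$. By (A), $\chi$ is odd, $\chi'$ and $\chi''$ are bounded, and $|\chi'(x)|\le Ch(1+x^2)$. The dynamics reads $x_{t+1}=B\tilde x_t+\xi_{t+1}$, so
\begin{equation}\label{e:duh}
x_t=y_t+e_t,\qquad y_t=\sum_{k\ge0}B^k\xi_{t-k},\qquad e_t=\sum_{k\ge1}B^kw_{t-k}.
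\end{equation}
All series in powers of $B$ converge geometrically, uniformly in $N$, so $N\to\infty$ can be taken term by term. Write $\tr=\lim_NN^{-1}\operatorname{Tr}$.

The Gaussian vector $y_t$ has covariance $\Gamma=(1-B^2)^{-1}$, and $\operatorname{Cov}(|y_0|^2,|y_n|^2)=2\operatorname{Tr}B^{2n}\Gamma^2$. The limiting variogram of $|y_t|^2/\sqrt N$ is therefore
\[
V_b(n)=4\tr\frac{1-B^{2n}}{(1-B^2)^2}=4\sum_{k\ge0}\min(k+1,n)\,b^{2k}m_k .
\]
Let $V_*$ be the last sum at $b=1$. From $m_k\sim c_\nu k^{-\alpha}$ and $1-b^{2k}\le\min(1,2k\delta)$,
\begin{equation}\label{e:lin}
V_*(n)\sim\kappa^2n^{2-\alpha},\qquad V_*(1)=4\sum_km_k,\qquad0\le V_*(n)-V_b(n)\le Cn\delta^{\alpha-1},
\end{equation}
with $\kappa$ as in Theorem~\ref{t:main}. This is the origin of $H=1-\alpha/2$. Modes that relax in about $n$ steps form a fraction $n^{-\alpha}$ of all modes, and the square of each has variance of order $n^2$.

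\medskip
Thirdly, I control the nonlinearity. The contraction rate $1-\sigma$ is too weak when $h\gg1-\sigma$, so I first extract the damping that comes from saturation.

\begin{lemma}\label{l:poin}
The stationary law of $x_t$ satisfies a Poincar\'e inequality with $\Lambda=C/\delta$.
\end{lemma}

\begin{proof}
Condition on $x_0$ and propagate a fixed vector by $v_{t+1}=A(\psi'(x_t)v_t)$. For $t\ge1$, $v_t$ is determined before $\xi_t$ is drawn. Whatever the past, $|x_{t,i}|\ge1$ with probability at least $\mathbb P(|\xi_{t,i}|\ge1)$, and then $|\psi'(x_{t,i})|\le1-ch$. Hence $\E|v_{t+1}|^2\le\sigma^2(1-c'h)\E|v_t|^2$, and $\E|v_t|^2\le Ce^{-c\delta t}|v_0|^2$.

For the transition operator $P$, the Cauchy--Schwarz inequality gives $|\nabla P^tF|^2\le Ce^{-c\delta t}P^t|\nabla F|^2$. Decompose $F(x_0)$ into martingale differences and apply the Gaussian Poincar\'e inequality to each $\xi_{-t}$:
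\[
\Var F\le\sum_{t\ge0}\E|\nabla P^tF|^2\le C\delta^{-1}\E|\nabla F|^2 .\qedhere
\]
\end{proof}

This still allows a neuron to be as large as $\delta^{-1/2}$, which is the saturation scale when $h$ is comparable to $\delta$. The next lemma rules that out.

\begin{lemma}\label{l:mom}
For small $\delta$ and every $p$, $\limsup_N\max_i\|x_{0,i}\|_p\le C_p$.
\end{lemma}

\begin{proof}
I separate the feedback of a neuron onto itself from the rest. Let $g_k=b^k\int\lambda^kd\nu$ and $\zeta_t=\sum_{k\ge1}(B^k-g_k)w_{t-k}$. Equation \eqref{e:duh} becomes
\[
\sum_{k\ge0}g_kx_{t-k}=y_t+\zeta_t+\sum_{k\ge1}g_k\tilde x_{t-k}.
\]
The odd $g_k$ vanish, and $(g_{2k})$ is positive and log-convex with $g_0=1$. Kaluza's theorem~\cite{Kaluza} states that the reciprocal of such a series has the form $1/\sum_kg_ks^k=1-\sum_{k\ge1}\rho_ks^k$ with all $\rho_k\ge0$. Here
\[
\sum_k\rho_k=1-\frac1{\sum_kg_k}\le1-\frac1{\sum_km_k}<1 .
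\]
Inverting the convolution,
\[
x_t=(y+\zeta)_t-\sum_k\rho_k(y+\zeta)_{t-k}+\sum_k\rho_k\tilde x_{t-k}.
\]
Since $|\tilde x_{t,i}|\le|x_{t,i}|/(1-h)$, stationarity gives, for small $h$,
\[
\|x_{0,i}\|_p\le C\big(\|y_{0,i}\|_p+\|\zeta_{0,i}\|_p\big).
\]

Below, $o(1)$ refers to $N\to\infty$ and is uniform in $i$. By (W), $\Var y_{0,i}\le\sum_km_k+o(1)$. Let $v$ be row $i$ of $B^k-g_k$. Again by (W), $|v|_\infty=o(1)$ and $|v|^2\le b^{2k}m_k+o(1)$. The centered variable $v\cdot\chi(x)$ has gradient of length
\[
U=\Big(\sum_jv_j^2\chi'(x_j)^2\Big)^{1/2}.
\]
The function $U$ is $C|v|_\infty$-Lipschitz. Put $\Theta=\max_j\|x_{0,j}\|_4$. Lemma~\ref{l:poin} and \eqref{e:Lp} give
\[
\|U\|_p\le\|U\|_2+o(1)\le Ch(1+\Theta^2)b^k\sqrt{m_k}+o(1),
\]
and also $\|v\cdot\chi(x)\|_p\le C_p\delta^{-1/2}\|U\|_p$. Now use $h\le\delta$ and $\sum_kb^k\sqrt{m_k}\le C\delta^{\alpha/2-1}$ to obtain
\begin{equation}\label{e:boot}
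\max_i\|x_{0,i}\|_p\le C_p\big(1+\delta^{(\alpha-1)/2}\Theta^2\big)+o(1).
\end{equation}

Keep $\sigma$ fixed and replace $h$ by $h'\in[0,h]$. The bound \eqref{e:boot} persists. Its $o(1)$ is uniform in $h'$, because $b\le\sigma$ and $\Theta\le C(1-\sigma)^{-1/2}$ throughout. At each $N$, $\Theta$ is continuous in $h'$. At $h'=0$ we have $x=y$, so $\Theta\le2C_4$ for large $N$, after enlarging $C_4$. For small $\delta$ and large $N$, the case $p=4$ of \eqref{e:boot} excludes the value $\Theta=3C_4$. Thus $\Theta<3C_4$ at $h'=h$, and \eqref{e:boot} bounds all moments.
\end{proof}

\begin{lemma}\label{l:comp}
For $\epsilon>0$, small $\delta$ and $1\le n\le1/\delta$, every limiting variogram from Lemma~\ref{l:clt} satisfies
\[
\big|\sqrt{V(n)}-\sqrt{V_b(n)}\big|\le C_\epsilon\,\delta^{-\epsilon}(n\delta)^{(\alpha-1)/2}\,n^H .
\]
\end{lemma}

\begin{proof}
Constants may depend on $\epsilon<1$. For a random vector write $\|v\|^2=\limsup_N\E|v|^2/N$. Lemma~\ref{l:poin}, applied to each centered coordinate of $B^kw$, gives
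\[
\E|B^kw|^2\le C\delta^{-1}\sum_j(B^{2k})_{jj}\,\E\chi'(x_j)^2 .
\]
By Lemma~\ref{l:mom}, $\|B^kw\|\le Ch\delta^{-1/2}b^k\sqrt{m_k}$. Summing over $k$,
\begin{equation}\label{e:e}
\|e\|\le C\delta^{(\alpha-1)/2}.
\end{equation}

Let $\Xi_i=1+x_i^2+y_i^2$, which has bounded moments of every order. Splitting according to whether $\Xi_i\le\delta^{-\epsilon}$, and using Cauchy--Schwarz on the complement,
\begin{equation}\label{e:mult}
\|\Xi v\|\le C\delta^{-\epsilon}\big(\|v\|+L\delta\big)\qquad\text{whenever }\max_i\|v_i\|_4\le L\delta^{-1/2}.
\end{equation}
Since $|w_i-\chi(y_i)|\le Ch\,\Xi_i|e_i|$, this yields $\|w-\chi(y)\|\le C\delta^{1-\epsilon}\delta^{(\alpha-1)/2}$.

Let $M$ be a polynomial in $B$, let $|M|$ be the maximum modulus of that polynomial on $[-b,b]$, and put
\[
\Delta(M)=(\tr M^4)^{1/4}\delta^{(\alpha-2)/4}+|M|\,\delta^{(\alpha-1)/2}.
\]
We have $\tr\Gamma^2=\sum_k(k+1)b^{2k}m_k\le C\delta^{\alpha-2}$, so
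\[
\|My\|^2=\tr M^2\Gamma\le(\tr M^4\,\tr\Gamma^2)^{1/2}\le C\Delta(M)^2 .
\]
Gaussian interpolation gives $|\E\chi(y_i)\chi(y_j)|\le|\Gamma_{ij}|\,\|\chi'(y_i)\|_2\|\chi'(y_j)\|_2\le Ch^2|\Gamma_{ij}|$. The same Hilbert--Schmidt estimate then gives $\|M\chi(y)\|\le Ch\Delta(M)$. Together with the bounds on $e$ and $w-\chi(y)$,
\[
\|Mx\|\le C\Delta(M),\qquad\|Mw\|\le C\delta^{1-\epsilon}\Delta(M).
\]
Define $F_M(x)=\tilde x\cdot M\tilde x-x\cdot Mx$. Its gradient is $2Mw+2\chi'(x)(M\tilde x)$. The coordinates of $M\tilde x$ are centered and $C|M|$-Lipschitz in $x$, so \eqref{e:mult} applies to them with $L=C|M|$. Hence $\|\nabla F_M\|\le C\delta^{1-\epsilon}\Delta(M)$, and by Lemma~\ref{l:poin},
\begin{equation}\label{e:drift}
\limsup_N\sqrt{\Var F_M/N}\le C\delta^{1/2-\epsilon}\Delta(M).
\end{equation}

Now expand $x_t\cdot B^{2k}x_t-y_t\cdot B^{2k}y_t$ by one step of the dynamics, using $e_t=B\tilde x_{t-1}-By_{t-1}$. Iterating from $k=0$ gives the exact identity
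\[
|x_t|^2-|y_t|^2=\sum_{k\ge0}\Big[F_{B^{2k+2}}(x_{t-k-1})+2\,\xi_{t-k}\cdot B^{2k}e_{t-k}\Big].
\]
The increment of the left side between times $0$ and $n$ is therefore
\begin{equation}\label{e:inc}
\sum_{s\le n}F_{B^2M_s}(x_{s-1})+2\sum_{s\le n}\xi_s\cdot M_se_s,\qquad M_s=B^{2(n-s)}-\mathbf 1_{s\le0}B^{2|s|}.
\end{equation}

The second sum consists of martingale differences, because $e_s$ is determined before $\xi_s$. Moreover $\sum_sM_s^2=2(1-B^{2n})/(1-B^4)\le2n$. By stationarity and \eqref{e:e}, its standard deviation divided by $\sqrt N$ is asymptotically at most
\[
C\sqrt n\,\delta^{(\alpha-1)/2}=Cn^H(n\delta)^{(\alpha-1)/2}.
\]

The matrices in the first sum are $B^{2k}$ for $1\le k\le n$, and $-B^{2k}(1-B^{2n})$ for $k\ge1$. For $|\lambda|\le1$ one has $\lambda^{2k}(1-\lambda^{2n})\le C\min(1,n/k)|\lambda|^k$. Hence
\[
\sum_s\big(\tr(B^2M_s)^4\big)^{1/4}\le C\sum_{k\ge1}\min(1,n/k)k^{-\alpha/4}\le Cn^{1-\alpha/4},\qquad\sum_s|B^2M_s|\le Cn\log\frac1\delta .
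\]
By \eqref{e:drift} and the triangle inequality, the first sum in \eqref{e:inc} contributes at most
\[
C\delta^{-2\epsilon}n^H\big[(n\delta)^{\alpha/4}+(n\delta)^{\alpha/2}\big].
\]
As $n\delta\le1$ and $\alpha/4\ge(\alpha-1)/2$, the lemma follows on renaming $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose $\theta<\theta'<1$ and $0<\epsilon<(1-\theta')(\alpha-1)/2$. By \eqref{e:lin} and Lemma~\ref{l:comp}, $V(k)/V_*(k)\to1$ as $\delta\to0$. This is uniform over $1\le k\le\delta^{-\theta'}$ and over all subsequential limits in $N$. So \eqref{e:hyp} holds, and $V(1)\to4\sum_km_k$. For each parameter value, choose widths that attain the $\limsup$ in the relation being tested and along which Lemma~\ref{l:clt} applies. Lemma~\ref{l:exc}, applied to these limits, completes the proof.
\end{proof}

\medskip
I next vary reciprocity. The four-point function below is a discrete-time relative of those in Refs.~\cite{Hu,Clark}.

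\begin{proof}[Proof of Theorem~\ref{t:rec}]
Almost surely, normalized traces and operator norms of all polynomials in $J,J^\top$ converge to those of an elliptic element and its adjoint~\cite{Schultz}. On the full Fock space this element is $j=\ell_1+\ell_2^*$, where $\ell_1,\ell_2$ are creation isometries with $\ell_2^*\ell_1=\eta$. Its Wick powers $U_k=\sum_{i=0}^k\ell_1^i\ell_2^{*(k-i)}$ have norm at most $k+1$ and obey $jU_k=U_{k+1}+\eta U_{k-1}$.

For $|s|<1$ put
\[
v=\frac{1-\eta}{1+\eta},\qquad\rho=\sqrt{v^2+(1-v^2)(1-s^2)},\qquad g=\frac{(1+v)s}{1+\rho}.
\]
Then $\operatorname{Re}\rho\ge v$, so $|g|<1$. Also $s=(1+\eta)g/(1+\eta g^2)$, and the recursion gives
\[
\mathcal R(s):=\Big(1-\frac{sj}{1+\eta}\Big)^{-1}=(1+\eta g^2)\sum_{k\ge0}g^kU_k .
\]
The limit of $W$ thus has spectral radius at most $1$. It follows that $\|(\sigma W)^k\|_{\rm op}$ decays geometrically, uniformly for large $N$. The stationary solution exists, and the conclusion of Lemma~\ref{l:clt} holds, since the Hessian in its proof is now bounded.

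Let $s=\sigma e^{i\omega}$, and let primes denote values at $\omega'$. The spectral density of $x$ tends to $\mathcal R\mathcal R^*$, so
\[
V(n)=\frac1{\pi^2}\iint_{[-\pi,\pi]^2}\Phi\,\big[1-\cos n(\omega-\omega')\big]\,d\omega\,d\omega',\qquad\Phi=\tr\mathcal R\mathcal R^*\mathcal R'\mathcal R'^* .
\]
The trace of a product of Wick powers is a sum over noncrossing pairings with no pair inside a factor~\cite{EP}. With four factors, a pairing is determined by the number of pairs joining each two factors, and at most one of the two diagonals is used. Pairs between neighboring factors have weight $1$, and diagonal pairs have weight $\eta$. Summing the geometric series,
\begin{equation}\label{e:Phi}
\Phi=\frac{|1+\eta g^2|^2\,|1+\eta g'^2|^2}{(1-|g|^2)(1-|g'|^2)\,|1-\bar gg'|^2}\cdot\frac{1-\eta^2|gg'|^2}{|1-\eta gg'|^2}.
\end{equation}

(a) For $\eta=0$ we have $g=s$ and $V(k)=V(1)(1-\sigma^{2k})/(1-\sigma^2)$. This satisfies \eqref{e:hyp} with $H=1/2$.

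For $0<\eta<1$, $g$ is analytic and bi-Lipschitz on the closed unit disc. The first numerator and the last factor in \eqref{e:Phi} are continuous and bounded away from $0$ and $\infty$. The formula for $\operatorname{Re}\rho^2$ gives $1-|g|^2\ge c(\delta+\sin^2\omega)$. By Taylor expansion and evenness in $\omega$, near $s=1$ we have $1-|g|^2\sim c_1\delta+c_2\omega^2$ with $c_1,c_2>0$, and likewise near $s=-1$. Finally,
\[
|1-\bar gg'|^2=|g-g'|^2+(1-|g|^2)(1-|g'|^2).
\]
With $\Omega=\omega'-\omega$ reduced to $[-\pi,\pi]$, these facts give
\[
\Phi\le C\,\delta^{-1}(\delta+\sin^2\omega)^{-1}\Omega^{-2},
\]
and so $V(k)\le Ck\delta^{-3/2}$ for all $k$. Substitute $\omega=\sqrt\delta\,a$ or $\pi+\sqrt\delta\,a$, and $\Omega=a'/n$. When $\delta\ll1/n\ll\sqrt\delta$, the function $\delta^2n^{-2}\Phi$ tends to a positive multiple of $(c_1+c_2a^2)^{-2}a'^{-2}$. Dominated convergence gives $V(n)\sim c_\eta n\delta^{-3/2}$ with $c_\eta>0$. This is \eqref{e:hyp} with $H=1/2$.

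(b) Now $v^2=O(\delta)$, so $\operatorname{Re}\rho^2\ge(1+c)v^2$. It follows that $\operatorname{Re}\rho-v\ge c|\rho|$, and hence $1-|g|\ge c|\sin\omega|^{1/2}$. Both $|1-\bar gg'|$ and $|1-\eta gg'|$ are at least $1-|g||g'|$. Near $(0,0)$, therefore,
\[
\Phi\le C|\omega\omega'|^{-1/2}(|\omega|+|\omega'|)^{-3/2},
\]
and the same holds around $(\pi,\pi)$ after a shift. Outside fixed neighborhoods of these two points, $\Phi\le C|\sin\omega\sin\omega'|^{-1/2}$, which is integrable. Here one uses that $gg'$ and $\bar gg'$ are close to $-1$ near $(0,\pi)$ and $(\pi,0)$. These bounds give $V(k)\le C\sqrt k$.

For $\omega=a/n$ with $n\delta\to0$, we have $g=1-\sqrt{-2ia/n}+o(n^{-1/2})$ and $1-\eta=o(n^{-1/2})$. By dominated convergence, $V(n)/\sqrt n$ has the same limit as for $\eta=1$. By \eqref{e:lin} that limit is $16/\sqrt\pi$. Lemma~\ref{l:exc} applies with $H=1/4$.
\end{proof}

Lastly, I show that a spike count inherits the slow fluctuations of $q_t$ through its second Hermite coefficient.

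\begin{proof}[Proof of Theorem~\ref{t:spike}]
Here $x=y$ and $b=\sigma$. By (W), $\Gamma_{ii}\to\bar\Gamma=\sum_k\sigma^{2k}m_k$ uniformly in $i$. Let $\hat x_{t,i}=x_{t,i}/\sqrt{\Gamma_{ii}}$ and $c_{ij}(n)=\E\hat x_{0,i}\hat x_{n,j}$. The matrix $c(n)$ differs from $B^n\Gamma/\bar\Gamma$ by $o(1)$ in norm. For functions $f_i$ with orthonormal Hermite coefficients $a_{k,i}$, Mehler's formula reads
\begin{equation}\label{e:Mehler}
\operatorname{Cov}\Big(\sum_if_i(\hat x_{0,i}),\sum_jf_j(\hat x_{n,j})\Big)=\sum_{k\ge1}\sum_{i,j}a_{k,i}a_{k,j}\,c_{ij}(n)^k .
\end{equation}
By Schur's inequality, the entrywise powers of $c(0)$ have norm at most $\|c(0)\|_{\rm op}\le C_\sigma$. Hence $\Var\sum_if_i\le C_\sigma\sum_i\Var f_i$.

At a cost $o(N)$ in variance, I may therefore give every recorded neuron the same function $f(\hat x)=\mathbf 1\{\hat x>\bar x\}$, where $\bar x=x_*/\sqrt{\bar\Gamma}$. Approximate $f$ in Gaussian $L^2$ by smooth functions with bounded derivatives. For these the Hessian in \eqref{e:Ch} is bounded, so $X$ is asymptotically Gaussian. Its covariances decay geometrically by \eqref{e:Mehler}, and avalanche statistics converge as in Lemma~\ref{l:clt}.

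It remains to evaluate \eqref{e:Mehler}, divided by $N$, with $i,j\le\varrho N$. Put $\bar c_n=\tr c(n)\in[-1,1]$. For $k\ge3$ the off-diagonal terms vanish in the limit, because $\max_{i\ne j}|c_{ij}|\to0$ and $\sum_{ij}c_{ij}^2=O(N)$. These terms leave $\varrho\sum_{k\ge3}a_k^2\bar c_n^{\,k}$. Concentration and asymptotic freeness for Haar eigenvectors~\cite{AGZ} give the remaining two terms almost surely:
\[
\frac1N\sum_{i,j\le\varrho N}c_{ij}(n)\to\varrho\,\bar c_n,\qquad\frac1N\sum_{i,j\le\varrho N}c_{ij}(n)^2\to\varrho^2\tr c(n)^2+\varrho(1-\varrho)\bar c_n^{\,2}.
\]
Consequently, uniformly in $n$ and $\sigma$,
\[
V(n)=\frac{\varrho^2a_2^2}{2\bar\Gamma^2}\,V_\sigma(n)+O(1),\qquad a_2=\frac{\bar x\,e^{-\bar x^2/2}}{2\sqrt\pi}.
\]
As $\sigma\uparrow1$, $\bar\Gamma$ has a finite limit and $a_2$ has a nonzero limit. Equation \eqref{e:lin} now gives \eqref{e:hyp} for $1\ll n\ll1/\delta$.
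\end{proof}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Tied weights}&\textbf{Neurons}&\textbf{Scales}&$(\tau_s,\tau_d,\gamma)$\\
\hline
Wigner&assumption (A)&$1\ll n\le\delta^{-\theta}$&$(8/5,\ 7/4,\ 5/4)$\\
\hline
assumption (W)&assumption (A)&$1\ll n\le\delta^{-\theta}$&$\big(\frac4{4-\alpha},\ 1+\frac\alpha2,\ 2-\frac\alpha2\big)$\\
\hline
Gaussian, $1-\eta=O(\sqrt\delta)$&linear&$1\ll n\ll\delta^{-1}$&$(8/5,\ 7/4,\ 5/4)$\\
\hline
Gaussian, fixed $0\le\eta<1$&linear&$\delta^{-1/2}\ll n\ll\delta^{-1}$&$(4/3,\ 3/2,\ 3/2)$\\
\hline
\end{tabular}
\caption{The classes established here, with $N\to\infty$ taken before $\delta\to0$. Each satisfies $\tau_d+\gamma=3$ and $\tau_s\gamma=2$, which DP does not.}\label{tab}
\end{table}

The results in Tab.~\ref{tab} link two measurements that are usually made separately. In the linear symmetric network the covariance is proportional to $(1-\sigma^2W^2)^{-1}$. By Karamata's theorem, (W) makes $\nu\{1-\lambda^2<s\}$ asymptotically proportional to $s^\alpha$. At criticality the leading principal-component variances therefore fall as $({\rm rank}/N)^{-\mu}$, with $\mu=1/\alpha\in(1/2,1)$, and
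\[
\tau_s=\frac{4\mu}{4\mu-1},\qquad\tau_d=1+\frac1{2\mu},\qquad\gamma=2-\frac1{2\mu}.
\]
These relations have no free parameter and can be tested in a single recording. Such a test is needed, because closeness to the exponents of Refs.~\cite{Friedman,Fontenele} does not identify a mechanism. Those experiments delimit avalanches by silence in small samples, while the theorems concern threshold crossings in a large population.

To summarize, a wide noise-driven network with tied symmetric weights, near its critical point on the stable side, has avalanches outside both classes of the feedforward theory. Under (A) and (W) the weight spectrum determines the class, and the activation has no effect on it. Wigner weights give $(8/5,7/4,5/4)$. Joint limits in $N$ and $\delta$, the side $\sigma\ge1$, and nonlinear versions of Theorems~\ref{t:rec} and~\ref{t:spike} are not treated here.

\begin{thebibliography}{99}
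\bibitem{Beggs} J.~M. Beggs and D. Plenz, J. Neurosci. \textbf{23}, 11167 (2003).
\bibitem{Sethna} J.~P. Sethna, K.~A. Dahmen, and C.~R. Myers, Nature \textbf{410}, 242 (2001).
\bibitem{diSanto} S. di Santo, P. Villegas, R. Burioni, and M.~A. Mu\~noz, Phys. Rev. E \textbf{95}, 032115 (2017).
\bibitem{G} A. Ghavasieh, \emph{Tuning universality in deep neural networks}, arXiv:2512.00168.
\bibitem{G2} A. Ghavasieh, M. Vila-Mi\~nana, A. Khurd, J. Beggs, G. Ortiz, and S. Fortunato, \emph{Toward a physics of deep learning and brains}, arXiv:2509.22649.
\bibitem{Caesar} A. Caesar, \emph{Finite-width shift of the edge of chaos in deep neural networks}, arXiv:2611.06582.
\bibitem{Friedman} N. Friedman \emph{et al.}, Phys. Rev. Lett. \textbf{108}, 208102 (2012).
\bibitem{Fontenele} A.~J. Fontenele \emph{et al.}, Phys. Rev. Lett. \textbf{122}, 208101 (2019).
\bibitem{Carvalho} T.~T.~A. Carvalho \emph{et al.}, Front. Neural Circuits \textbf{14}, 576727 (2021).
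\bibitem{Touboul} J. Touboul and A. Destexhe, Phys. Rev. E \textbf{95}, 012413 (2017).
\bibitem{Dahmen} D. Dahmen, S. Gr\"un, M. Diesmann, and M. Helias, Proc. Natl. Acad. Sci. USA \textbf{116}, 13051 (2019).
\bibitem{Morales} G.~B. Morales, S. di Santo, and M.~A. Mu\~noz, Proc. Natl. Acad. Sci. USA \textbf{120}, e2208998120 (2023).
\bibitem{Pachitariu} M. Pachitariu \emph{et al.}, \emph{A critical initialization for biological neural networks}, bioRxiv (2025).
\bibitem{SZ} H. Sompolinsky and A. Zippelius, Phys. Rev. B \textbf{25}, 6860 (1982).
\bibitem{Marti} D. Mart\'i, N. Brunel, and S. Ostojic, Phys. Rev. E \textbf{97}, 062314 (2018).
\bibitem{Hu} Y. Hu and H. Sompolinsky, PLoS Comput. Biol. \textbf{18}, e1010327 (2022).
\bibitem{Clark} D.~G. Clark, L.~F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. \textbf{131}, 118401 (2023); D.~G. Clark, \emph{Linear equivalence of nonlinear recurrent neural networks}, arXiv:2604.23489.
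\bibitem{Ding} M. Ding and W. Yang, Phys. Rev. E \textbf{52}, 207 (1995).
\bibitem{Carbone} A. Carbone and H.~E. Stanley, Physica A \textbf{340}, 544 (2004).
\bibitem{Watkins} N.~W. Watkins, D. Credgington, R. S\'anchez, S.~J. Rosenberg, and S.~C. Chapman, Phys. Rev. E \textbf{79}, 041124 (2009).
\bibitem{Molchan} G.~M. Molchan, Commun. Math. Phys. \textbf{205}, 97 (1999).
\bibitem{AGP} F. Aurzada, N. Guillotin-Plantard, and F. P\`ene, Stoch. Process. Appl. \textbf{128}, 1750 (2018).
\bibitem{BK} F. Benaych-Georges and A. Knowles, \emph{Lectures on the local semicircle law for Wigner matrices}, arXiv:1601.04055.
\bibitem{AGZ} G.~W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010); B. Collins and P. \'Sniady, Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{Villegas} P. Villegas, S. di Santo, R. Burioni, and M.~A. Mu\~noz, Phys. Rev. E \textbf{100}, 012133 (2019).
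\bibitem{Chatterjee} S. Chatterjee, Probab. Theory Relat. Fields \textbf{143}, 1 (2009), Theorem 2.2.
\bibitem{Kaluza} T. Kaluza, Math. Z. \textbf{28}, 161 (1928).
\bibitem{Schultz} H. Schultz, Probab. Theory Relat. Fields \textbf{131}, 261 (2005).
\bibitem{EP} E.~G. Effros and M. Popa, Proc. Natl. Acad. Sci. USA \textbf{100}, 8629 (2003).
\end{thebibliography}

\end{document}
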